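# On the Size and the Symmetries of Strictly Quasi-Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arc-length geometry of strictly quasi-convex (s.q.c.) subsets of a Hilbert space. We prove that i) if the global radius of curvature is at least $\delta$, a path with chord $r$ has length at most $r^2/(2\delta)+(\pi/2-1)\delta$, and the coefficient of $r^2$ is optimal in infinite dimension; ii) a closed, smooth, finite-dimensional s.q.c. manifold without boundary, whose geodesics are orbits of one-parameter groups of ambient symmetries, is isometric to a product of Euclidean, real hyperbolic and complex hyperbolic spaces; iii) every such product occurs in $\ell^2$, with a best radius that we compute exactly. The hypothesis on geodesics cannot be weakened to homogeneity: quaternionic hyperbolic spaces are isometric to homogeneous s.q.c. sets.

*Keywords:* Strict quasi-convexity, proximal smoothness, unimodality, size×curvature conditions, geodesic orbit spaces, property (T), Hilbert space

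## 1. Introduction

Let $D$ be a closed subset of a Hilbert space $H$, and let $\vartheta=\{z\in H\mid d(z,D)<\delta\}$. Two properties of convex sets matter when a datum $z\in\vartheta$ is to be projected on $D$:

$$\text{the projection of } z \text{ exists, and is unique and stable,}\tag{1}$$

$$\text{every stationary point of } |z-\cdot| \text{ on } D \text{ is a global minimizer.}\tag{2}$$

Proximally smooth sets [10] have the first property. The *strictly quasi-convex* (s.q.c.) sets of G. Chavent [7] have both, and it is shown in [8] that closed s.q.c. sets are proximally smooth. The s.q.c. sets come with a family of paths, and their theory is expressed in the *arc-length* distance. We ask what strict quasi-convexity imposes on that distance.

The first issue is size. The size×curvature conditions of [7, 8] are sufficient conditions, which start from bounds on the length or the deflection of the paths. Does strict quasi-convexity in turn bound the length? In a $\delta$-proximally smooth set, two points at distance $r<2\delta$ are joined by a curve of length at most $2\delta\arcsin(r/2\delta)$, see [5, 15]. A long hairpin shows that there is no bound for $r\ge2\delta$. The paths of an s.q.c. set have increasing chords, so in $\mathbb R^n$ their length is at most $C_nr$, see G. Rote [20] and A. Dumitrescu and Z. Lángi [12]. In a Hilbert space, however, a bounded curve with increasing chords can have infinite length.

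The second issue is symmetry, which arises when a least squares problem is invariant under a group. Affine subspaces and spheres are proximally smooth, and any two of their points can be exchanged by a symmetry. Spheres fail (2). Which sets with this much symmetry satisfy it?

The closest results come from group theory. J. Faraut and K. Harzallah [13] studied invariant Hilbertian distances on hyperbolic spaces, and the connected Lie groups which act properly and isometrically on a Hilbert space are classified in [9]. That class contains all solvable groups, and we shall see that (2) is much more restrictive. C. S. Gordon and Yu. G. Nikonorov [14] described the metrics on $\mathbb R^n$ whose geodesics are orbits of isometry groups, and we borrow several algebraic steps from them.

Sections 2 and 3 contain the definitions, and Sections 4 and 5 the proofs of the two theorems below. We write *$\delta$-s.q.c.* when the global radius of curvature is at least $\delta$, and *$\delta$-unimodal* for a closed set which satisfies (2) on $\vartheta$. Let $d_D(x,y)$ be the infimum of the lengths of the curves of $D$ from $x$ to $y$, and set

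$$\Lambda(r)=\begin{cases}2\delta\arcsin\dfrac r{2\delta},&0\le r\le\sqrt2\,\delta,\\[2mm] \dfrac{r^2}{2\delta}+\Big(\dfrac\pi2-1\Big)\delta,&r\ge\sqrt2\,\delta.\end{cases}$$

This function is $C^1$, and is everywhere bounded above by its second expression.

**Theorem 1.1.** *Let $D\subset H$ and $\delta>0$.*

1. *If $D$ is $\delta$-unimodal, then $d_D(x,y)\le\Lambda(|x-y|)$ for all $x,y\in D$.*
2. *If $D$, closed or not, is $\delta$-s.q.c. for the family $\mathcal P$, then every path of $\mathcal P$ from $x$ to $y$ has length at most $\Lambda(|x-y|)$.*
3. *Both bounds are attained for every chord $r\le\sqrt2\,\delta$. If $\dim H=\infty$, there is an unbounded closed $\delta$-s.q.c. curve $D$ on which $d_D(x,y)\ge|x-y|^2/(2\delta)-13\delta$ for all $x,y$.*

In the second theorem, a *manifold* of $H$ is closed, connected, smooth, finite-dimensional and without boundary. It is a *geodesic orbit (g.o.) set* if each of its geodesics is an orbit of a one-parameter group of isometries of $H$ which preserve it. This holds as soon as any two of its points can be exchanged by such an isometry (Remark 3.2). We define

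$$\delta(M)=\frac1a\sqrt{\frac{n+2}{2(n-1)}}\qquad\text{or}\qquad\delta(M)=\frac{\sqrt2}{a},$$

according as $M$ is the real hyperbolic space of dimension $n\ge2$ and curvature $-a^2$, or a complex hyperbolic space of holomorphic curvature $-a^2$.

**Theorem 1.2.**

1. *A g.o. set which is $\delta$-unimodal for some $\delta>0$, in particular an s.q.c. one, is isometric for $d_D$ to a Riemannian product*
$$M=\mathbb R^l\times M_1\times\dots\times M_k,\qquad l,k\ge0,\tag{3}$$
*where each $M_j$ is a real or complex hyperbolic space.*
2. *Every product (3) with $k\geq1$ is isometric to a $\delta_*$-s.q.c. g.o. set of $\ell^2$, where $\delta_*=\min_j\delta(M_j)$. No manifold of a Hilbert space isometric to $M$ is $\delta$-s.q.c., or even $\delta$-proximally smooth, for $\delta>\delta_*$.*
3. *The hyperbolic space of dimension $n\ge2$ over the quaternions, which is not of the form (3), is isometric to a homogeneous s.q.c. manifold of $\ell^2$.*

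Part 1 excludes, for example, the Heisenberg group and the universal cover of $SL_2(\mathbb R)$, although both act properly on a Hilbert space [9]. It also excludes the positive definite matrices of size at least 3 with a misfit invariant under congruence. Its proof applies the quadratic bound to the fixed sets of groups of symmetries. We do not classify all homogeneous s.q.c. sets, and we do not determine the best additive constant in Theorem 1.1.

Throughout, $H$ is real, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$.

## 2. Strictly quasi-convex and unimodal sets

We use the definitions of [8, Section 5], with paths parameterized by arc length. A *path* is a curve $\gamma\in W^{2,\infty}([0,\ell];H)$ with $|\gamma'|=1$ and $\ell=\ell(\gamma)>0$. Let $N(\gamma,t)$ be the set of $z$ such that $t$ is stationary for the minimization of $|z-\gamma(\cdot)|^2$, the condition being one-sided at the endpoints. The *global radius of curvature* of $\gamma$ is

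$$R_G(\gamma)=\inf_{t\ne t'}d\big(\gamma(t),N(\gamma,t)\cap N(\gamma,t')\big).$$

**Definition 2.1.** The set $D$ is *$\delta$-s.q.c.* if it carries a family $\mathcal P$ of paths, stable by restriction, which joins any two distinct points and satisfies $R_G(\gamma)\ge\delta$ for all $\gamma\in\mathcal P$. It is *s.q.c.* if this holds for some $\delta>0$.

Let $N_D(x)$ be the Fréchet normal cone to $D$ at $x$. It is closed and convex.

**Definition 2.2.** A closed set $D$ is *$\delta$-unimodal* if, for $x\in D$ and $z\in\vartheta$, the relation $z-x\in N_D(x)$ implies $|z-x|=d(z,D)$.

Taking $z$ on a normal ray at distance less than $\delta$ from $x$ gives

$$(n,y-x)\le\frac{|n|}{2\delta}|y-x|^2\qquad\forall x,y\in D,\ \forall n\in N_D(x).\tag{4}$$

For a closed set, (4) is $\delta$-proximal smoothness. It implies ([10], [8, Property 2.3 and Remark 2.7]) that each $z\in\vartheta$ has a unique projection $\operatorname{pr}z$ on $D$, and that

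$$|\operatorname{pr}z_0-\operatorname{pr}z_1|\le(1-d/\delta)^{-1}|z_0-z_1|\qquad\text{if }\max_jd(z_j,D)\le d<\delta.\tag{5}$$

The next two properties are forms of Properties 5.6 and 5.8 of [8] adapted to our needs.

**Property 2.3.** *A closed $\delta$-s.q.c. set is $\delta$-unimodal.*

**Proof.** Suppose that $z\in\vartheta$, $z-x\in N_D(x)$ and $|z-x|>d(z,D)$. Join $x$ by $\gamma\in\mathcal P$ to a point $y$ with $|z-y|<\min\{\delta,|z-x|\}$. Then $z\in N(\gamma,0)$. The minimum of $|z-\gamma|$ is less than $\delta$ and is attained at some $t>0$, so $R_G(\gamma)<\delta$, a contradiction. □

**Property 2.4.** *Let $\gamma$ be a path, and $\theta(s,t)$ the angle between $\gamma'(s)$ and $\gamma'(t)$. Suppose that for all $s<t$ the numbers $(\gamma(t)-\gamma(s),\gamma'(t))$ and $(\gamma(t)-\gamma(s),\gamma'(s))$ are positive and at least*
$$\delta\sin\big(\min\{\theta(s,t),\pi/2\}\big).$$
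*Then $R_G\ge\delta$ for $\gamma$ and all its restrictions.*

**Proof.** Let $s<t$ be two stationary points for $z$ on a restriction of $\gamma$, and let $w=z-\gamma(s)$. Then
$$(w,\gamma'(s))\le0,\qquad(w,\gamma'(t))\ge(\gamma(t)-\gamma(s),\gamma'(t))>0.$$
We always have $(w,\gamma'(t))\le|w|$. If $\theta\le\pi/2$, we also have
$$(w,\gamma'(t))\le(w,\gamma'(t)-\cos\theta\,\gamma'(s))\le|w|\sin\theta.$$
Hence $|z-\gamma(s)|\ge\delta$. Reversing the path gives $|z-\gamma(t)|\ge\delta$. □

## 3. Homogeneous and geodesic orbit sets

A *manifold* of $H$ is a closed subset $D$ which is a connected, finite-dimensional, embedded $C^\infty$ submanifold without boundary. Its induced Riemannian metric is complete, with distance $d_D$.

A *symmetry* of $D$ is a bijection of $D$ which preserves $|x-y|$. Equivalently, it is the restriction of an affine isometry of $H$ which maps $D$ onto itself. The symmetries form a closed subgroup of the Lie group of Riemannian isometries of $D$. Let $G$ be the identity component of this subgroup.

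**Definition 3.1.** A manifold $D$ is *homogeneous* if $G$ is transitive. It is a *g.o. set* if every geodesic is an orbit of a one-parameter subgroup of $G$.

By the Hopf–Rinow theorem, g.o. sets are homogeneous.

**Remark 3.2.** If any two points of a manifold $D$ are exchanged by a symmetry, then $D$ is a g.o. set, by the argument of [4]. Indeed, let $\gamma$ be a geodesic. A symmetry which exchanges two close points $\gamma(\tau\pm\epsilon)$ sends $\gamma(s)$ to $\gamma(2\tau-s)$ for all $s$, and products of two such maps translate $\gamma$ by any amount. So the pairs $(g,\tau)$, where $g$ is a symmetry and $g\gamma=\gamma(\cdot+\tau)$, form a second countable Lie group which projects onto $\mathbb R$. One of its one-parameter subgroups then projects onto $\mathbb R$. □

Fix $o\in D$, and let $K\subset G$ be its stabilizer, which is compact. We view the Lie algebras $\mathfrak k\subset\mathfrak g$ as algebras of Killing fields, and write $W_o$ for the value of $W$ at $o$. The sign convention for brackets will play no role. For $A\in\mathfrak k$, the formula $A\cdot W_o=[A,W]_o$ defines a skew-symmetric operator on $T_oD$.

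We recall two known results.

**Property 3.3** ([16], [14, Lemma 3.1]). *If $D$ is a g.o. set and $u\in T_oD$, there is $Y\in\mathfrak g$ such that $Y_o=u$ and $([Y,W]_o,u)=0$ for all $W\in\mathfrak g$.*

**Property 3.4** (Kazhdan, Kostant, Delorme; see [3, Sections 2.12 and 3.5]). *Let $S$ be a connected Lie group whose Lie algebra is simple and is not isomorphic to any $\mathfrak{so}(n,1)$ or $\mathfrak{su}(n,1)$. Then $S$ has property (T), so its continuous actions by affine isometries of a Hilbert space have bounded orbits.*

## 4. Proof of Theorem 1.1

### 4.1. Unimodal sets satisfy the quadratic bound

Because (2) holds for all nearby data, it forces a lower bound on the slope of the distance function.

**Lemma 4.1.** *Let $D$ be $\delta$-unimodal, let $x,y\in D$ and $r=|x-y|>0$. Write $y-x=n+v$, where $n$ is the projection of $y-x$ on $N_D(x)$. Then $\Lambda'(r)|v|\ge r$.*

**Proof.** We have $(n,v)=0$, so (4) gives $|n|\le r^2/(2\delta)$. Hence $|v|^2\ge r^2(1-r^2/4\delta^2)$, which is the claim for $r\le\sqrt2\,\delta$.

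Suppose now that $|v|<\delta$. The point $z=x+n$ is at distance $|v|$ from $y$, so $z\in\vartheta$, and $x$ is a nearest point to $z$. Thus $|n|\le|v|$ and $r^2<2\delta^2$. Consequently, for $r\ge\sqrt2\,\delta$ we have $|v|\ge\delta=r/\Lambda'(r)$. □

Fix $y\in D$ and set $f=\Lambda(|\cdot-y|)$. For $x\neq y$ in $D$, let $v$ be as in the lemma. It belongs to the polar cone of $N_D(x)$. For small $t>0$ set
$$x_t=\operatorname{pr}(x+tv),\qquad n_t=x+tv-x_t\in N_D(x_t).$$
Then $|n_t|\le t|v|$ and $|x_t-x|\le2t|v|$, so by (4)
$$|n_t|^2=t(n_t,v)+(n_t,x-x_t)\le t(n_t,v)+O(t^3).$$
Passing to the limit in (4) shows that every weak cluster point $m$ of $n_t/t$ belongs to $N_D(x)$, whence $(m,v)\le0$. Therefore $n_t=o(t)$. Lemma 4.1, and (5) applied to the curve $s\mapsto x_s$, now give

$$f(x_t)\le f(x)-t|v|+o(t),\qquad d_D(x,x_t)\le t|v|+o(t).\tag{6}$$

We conclude as in the theory of error bounds [2]. Fix $x_0\in D$, and let $E=\{x\in D\mid d_D(x_0,x)<\infty\}$. The space $(E,d_D)$ is complete: $D$ is closed, and a subsequence of a Cauchy sequence can be joined to its limit by concatenating curves with summable lengths. For $0<c<1$, Ekeland's principle provides $x\in E$ such that
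$$f(x)+c\,d_D(x_0,x)\le f(x_0),\qquad f(w)\ge f(x)-c\,d_D(x,w)\quad\forall w\in E.$$
By (6), the second inequality forces $x=y$. Letting $c\to1$ in the first one proves part 1.

### 4.2. The paths of s.q.c. sets satisfy the same bound

A path $\gamma\in\mathcal P$ is injective, since a double point would give $R_G(\gamma)=0$. Its image $\Gamma$ is compact, and is $\delta$-s.q.c. for the restrictions of $\gamma$ and their reverses. So $\Gamma$ is $\delta$-unimodal by Property 2.3. The $d_\Gamma$-distance between its endpoints is $\ell(\gamma)$, and part 2 follows from part 1.

**Remark 4.2.** The arc-length stability of the projection is obtained in [8, Property 5.7] under the restriction $|z_0-z_1|+\max_jd(z_j,D)<\delta$. It now has a global form. If $d(z_j,D)\le d<\delta$ and $\gamma\in\mathcal P$ joins projections of $z_0$ and $z_1$, then (5) applied to $\Gamma$ gives
$$\ell(\gamma)\le\Lambda\big((1-d/\delta)^{-1}|z_0-z_1|\big).\qquad\square$$

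### 4.3. The bound is sharp

Circular arcs of radius $\delta$ and angle at most $\pi/2$ satisfy Property 2.4, and give equality for $r\le\sqrt2\,\delta$.

For large $r$ we use a screw line in the sense of [17]. Let $g_t\in L^2(\mathbb R)$ be the normalized Gaussian proportional to $e^{-(\cdot-t)^2}$, so that
$$(g_s,g_t)=e^{-(t-s)^2/2}.\tag{7}$$
Set $\sigma(t)=\big(g_t,\frac12\int_0^tg_s\,ds\big)\in L^2\times L^2$. Then $|\sigma'|^2=5/4$ and $|\sigma''|^2=13/4$. For $u=t-s>0$, the scalar product of $\sigma(t)-\sigma(s)$ with either $\sigma'(s)$ or $\sigma'(t)$ is
$$p(u)=ue^{-u^2/2}+\frac14\int_0^ue^{-\tau^2/2}d\tau.$$

Let $m=\frac14\sqrt{\pi/2}$. For $u\ge1$ we have $p(u)\ge m$, because $\int_u^\infty e^{-\tau^2/2}d\tau\le e^{-u^2/2}$. For $u\le1$, the angle between the tangents satisfies $\theta\le u\sqrt{13/5}$, so $p(u)\ge ue^{-1/2}\ge m\theta$. By Property 2.4, the curve is $\delta$-s.q.c. with $\delta=m/|\sigma'|=\sqrt{\pi/40}$.

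The squared chord $r^2=2\int_0^up$ tends to infinity with $u$, so the curve is closed and unbounded. With $\ell=|\sigma'|u$ the arc length,
$$r^2\le2+2mu\le26\delta^2+2\delta\ell.$$
A dilation gives any other value of $\delta$. This proves part 3. □

## 5. Proof of Theorem 1.2

### 5.1. Unimodal g.o. sets are products of Euclidean and hyperbolic spaces

Let $D$ be a $\delta$-unimodal g.o. set. We need two lemmas.

**Lemma 5.1.** *The fixed set $F\subset D$ of a closed subgroup of $K$ is a contractible submanifold, and $d_F(o,x)\le\Lambda(|x-o|)$ for all $x\in F$.*

**Proof.** The function $\rho=\frac12|\cdot-o|^2$ is proper on $D$ by Theorem 1.1. By Lemma 4.1, the gradient of $\Lambda(|\cdot-o|)$ on $D\setminus\{o\}$ has norm at least 1. So the only critical point of $\rho$ is its nondegenerate minimum $o$, and the descending gradient line from $x$ to $o$ has length at most $\Lambda(|x-o|)$.

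The components of $F$ are closed submanifolds. The gradient flow commutes with $K$, so it preserves $F$. This gives connectedness and the length bound, and Morse theory gives contractibility. □

In particular $D=G/K$ is contractible, so $K$ is connected. If $K'\supset K$ is a maximal compact subgroup of $G$, the compact manifold $K'/K$ is homotopy equivalent to $D$, hence is a point. Thus *every compact subgroup of $G$ is conjugate into $K$*.

The second lemma plays the quadratic bound against the slow growth of cocycles along central commutators. For nilpotent groups this slow growth is known, see [11, 1].

**Lemma 5.2.** *Let $L\subset G$ be a closed connected transitive subgroup, with Lie algebra $\mathfrak l$. Let $Z$ be an $L$-invariant Killing field of unit length, and let $\alpha$ be the 1-form $(Z,\cdot)$. If the restriction of $d\alpha$ to the subspace of $T_oD$ fixed by $L\cap K$ is zero, then $Z_o\notin[\mathfrak l,\mathfrak l]_o$.*

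**Proof.** Let $\Phi_t$ be the flow of $Z$, and $F$ the fixed set of $L\cap K$. The flow preserves $F$.

If $g\in L$ and $go\in F$, then $g(L\cap K)g^{-1}\supset L\cap K$. These compact Lie groups are isomorphic, hence equal, so $gF=F$. As $\alpha$ is $L$-invariant, its restriction to $F$ is therefore closed, and it is exact by Lemma 5.1. Its integral along any curve of $F$ from $o$ to $\Phi_to$ thus equals $t$. So $t\le d_F(o,\Phi_to)$, and Lemma 5.1 gives

$$|\Phi_to-o|^2\ge2\delta t-(\pi-2)\delta^2.\tag{8}$$

The Riemannian isometries $\Phi_t$ need not be symmetries, so we average. Let $\hat L$ be the closure of the group of isometries generated by $L$ and the $\Phi_t$, and let $\hat K$ be the stabilizer of $o$ in $\hat L$. Then $\hat K$ is compact, $\hat L=L\hat K$, the subgroup $L$ is normal, and $\Phi_t$ is central. Using the Haar probability measure, define the smooth map
$$X:D\to L^2(\hat K;H),\qquad X(x)(k)=kx.$$
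The distance $|X(x)-X(y)|$ is invariant under $\hat K$ and $L$. So $\hat L$ acts by affine isometries on the closed affine hull of $X(D)$. Moreover $\hat K$ fixes $\Phi_to$, so $|X(\Phi_to)-X(o)|=|\Phi_to-o|$.

Let $U$ be the complexified linear part of this action, and $U(W)$ its skew-adjoint generators. The map $g\mapsto X(go)-X(o)$ is a smooth cocycle. Differentiating the cocycle relation shows that the vectors $b(W)=dX(W_o)$ are smooth for $U$, and that
$$b([V,W])=U(V)b(W)-U(W)b(V).$$
In particular $U(V)b(Z)=U(Z)b(V)$. Write $U(\Phi_t)=\int e^{i\lambda t}dE(\lambda)$. The spectral projections $E(I)$ commute with $U$.

Suppose that $Z_o=\sum_j[V_j,W_j]_o$ with $V_j,W_j\in\mathfrak l$. Then $b(Z)=\sum_jb([V_j,W_j])$, so the positive measure $\mu(I)=(b(Z),E(I)b(Z))$ satisfies
$$\mu(I)=\sum_j\Big[\big(b(V_j),E(I)U(Z)b(W_j)\big)-\big(b(W_j),E(I)U(Z)b(V_j)\big)\Big].$$
Hence $d\mu\le|\lambda|\,d\nu$ for a finite positive measure $\nu$. In particular $\mu(\{0\})=0$, and by dominated convergence
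$$\frac{|\Phi_to-o|^2}{t}=\frac1t\Big|\int_0^tU(\Phi_s)b(Z)\,ds\Big|^2\le2\int_{\lambda\ne0}\frac{1-\cos\lambda t}{|\lambda t|}\,d\nu\longrightarrow0$$
as $t\to\infty$. This contradicts (8). □

We now prove part 1 in four steps. The skew-symmetry arguments and the splitting of the Levi factor follow [14].

**Step 1: the nilradical $\mathfrak n$ of $\mathfrak g$ is abelian.** Let $\mathfrak a$ be the center of $\mathfrak n$, which is an ideal of $\mathfrak g$. The Killing form vanishes on $\mathfrak n$ and is negative definite on $\mathfrak k$. So $\mathfrak a$ is identified with the $K$-invariant subspace $\mathfrak a_o\subset T_oD$, and inherits its scalar product.

For $Z\in\mathfrak a$, apply Property 3.3 to $Z_o$, with $Y=Z+A$ and $A\in\mathfrak k$. If $W_o\perp\mathfrak a_o$, then $A\cdot W_o\perp\mathfrak a_o$, so $([Z,W],Z)=0$. This also holds for $W\in\mathfrak a$, hence for all $W\in\mathfrak g$. Thus $\mathfrak g$ acts on $\mathfrak a$ by skew-symmetric operators.

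Fix a unit vector $Z\in\mathfrak a$, and let $L$ be the identity component of its centralizer. For $u\perp\mathfrak a_o$, let $Y^\pm$ be given by Property 3.3 for $u\pm Z_o$. For all $Z'\in\mathfrak a$,
$$0=([Y^\pm,Z']_o,u\pm Z_o)=\mp(Z',[Y^\pm,Z]).$$
So $Y^\pm\in\mathfrak l$. Since $\mathfrak a\subset\mathfrak l$ as well, $\mathfrak l_o=T_oD$ and $L$ is transitive.

We check the hypothesis of Lemma 5.2. By invariance, $d\alpha(V_o,W_o)$ equals $([V,W]_o,Z_o)$ up to sign, for $V,W\in\mathfrak l$. Skew-symmetry then gives $\mathfrak a_o\subset\ker d\alpha$.

Let $u\perp\mathfrak a_o$ be fixed by $L\cap K$. Write $Y^+-Y^-=2Z+A$ with $A\in\mathfrak l\cap\mathfrak k$, so that $A\cdot u=A\cdot Z_o=0$. For $W\in\mathfrak l$, the difference
$$[Y^+,W]_o-[Y^-,W]_o=A\cdot W_o$$
is orthogonal to $u$ and $Z_o$. So $[Y^+,W]_o$ is orthogonal to both $u+Z_o$ and $u-Z_o$, hence to $Z_o$. This shows that $u+Z_o\in\ker d\alpha$, and so $u\in\ker d\alpha$.

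Since the splitting $\mathfrak a_o\oplus\mathfrak a_o^\perp$ is $K$-invariant, every vector fixed by $L\cap K$ lies in $\ker d\alpha$. As $\mathfrak n\subset\mathfrak l$, Lemma 5.2 gives $Z\notin[\mathfrak n,\mathfrak n]$. In a non-abelian nilpotent algebra, the center meets the derived algebra nontrivially. Hence $\mathfrak n=\mathfrak a$.

**Step 2: $[\mathfrak g,\mathfrak g]_o$ contains no nonzero $K$-fixed vector.** Let $\mathfrak v$ be the Lie algebra of $G$-invariant vector fields, which is identified with the space of $K$-fixed vectors of $T_oD$. For $V\in\mathfrak v$, the product $(V,\gamma')$ is constant along every geodesic $\gamma$, since $\gamma$ is an orbit. So $V$ is a Killing field. The scalar products of elements of $\mathfrak v$ are constant, so $\mathfrak v$ has an ad-invariant scalar product.

An orthonormal basis of $\mathfrak v$ is a frame of complete fields on the fixed set $F$ of $K$. Being simply connected, $F$ is diffeomorphic to the simply connected Lie group of $\mathfrak v$, which is the product of a vector group and a compact semisimple group. As $F$ is contractible, $\mathfrak v$ is abelian.

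For a unit field $Z\in\mathfrak v$, it follows that $d\alpha$ vanishes on $\mathfrak v\times\mathfrak v$. Lemma 5.2 with $L=G$ gives the claim.

**Step 3: $D$ is a symmetric space.** Write a Levi decomposition $\mathfrak g=(\mathfrak s\oplus\mathfrak c)\ltimes\mathfrak r$, where $\mathfrak s$ collects the noncompact simple ideals and $\mathfrak c$ the compact ones. Recall that $[\mathfrak g,\mathfrak r]\subset\mathfrak n$. The action of $\mathfrak s$ on $\mathfrak n$ is skew-symmetric, hence trivial. By complete reducibility, its action on $\mathfrak r$ is trivial. So $\mathfrak g=\mathfrak s\oplus\mathfrak g'$, with $\mathfrak g'=\mathfrak c\ltimes\mathfrak r$.

Since $K$ is compact, there is a Cartan decomposition $\mathfrak s=\mathfrak k_s\oplus\mathfrak p$ such that $\mathfrak k\subset\mathfrak q:=\mathfrak k_s\oplus\mathfrak g'$. The derived algebra of $\mathfrak q/\mathfrak n$ is isomorphic to the compact semisimple algebra $[\mathfrak k_s,\mathfrak k_s]\oplus\mathfrak c$. The latter generates a compact subgroup of $G$, so $\mathfrak k$ contains a copy of it. This copy injects into the derived algebra of $\mathfrak q/\mathfrak n$, and fills it by dimension. Hence
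$$[\mathfrak q,\mathfrak q]\subset\mathfrak k+\mathfrak n.\tag{9}$$

For $W,W'\in[\mathfrak k_s,\mathfrak k_s]$, choose $Z,Z'\in\mathfrak n$ with $W-Z,\ W'-Z'\in\mathfrak k$. By Step 1,
$$[W,W']=[W-Z,W'-Z']\in\mathfrak k.$$
As $[\mathfrak k_s,\mathfrak k_s]$ is semisimple, it is contained in $\mathfrak k$. Thus $[\mathfrak k,\mathfrak k_s]\subset\mathfrak k$, that is, $K$ fixes every vector of $(\mathfrak k_s)_o$. Since $\mathfrak k_s\subset[\mathfrak g,\mathfrak g]$, Step 2 gives $\mathfrak k_s\subset\mathfrak k$.

It follows that $\mathfrak k=\mathfrak k_s\oplus(\mathfrak k\cap\mathfrak g')$. So the simply connected manifold $D$ splits as $M_s\times M'$, with tangent spaces $\mathfrak p_o$ and $\mathfrak g'_o$. These are orthogonal, because $\mathfrak k_s\cdot\mathfrak p_o=\mathfrak p_o$ and $\mathfrak k_s\cdot\mathfrak g'_o=0$. The product is therefore Riemannian, and $M_s$ is a symmetric space of noncompact type.

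By (9), $K$ acts trivially on the orthogonal complement of $\mathfrak n_o$ in $\mathfrak g'_o$. So $T_oM'$ is spanned by Killing fields of $\mathfrak n+\mathfrak v$, which commute. They provide local coordinates in which the metric is constant. Being homogeneous and simply connected, $M'$ is Euclidean.

**Step 4: only real and complex hyperbolic factors occur.** Each irreducible factor of $M_s$ is an orbit of a connected simple Lie group, which acts continuously by isometries on the closed affine hull of $D$. This orbit is unbounded for $d_D$, hence unbounded in $H$ by Theorem 1.1. By Property 3.4, the Lie algebra is $\mathfrak{so}(n,1)$ or $\mathfrak{su}(n,1)$. This proves part 1.

### 5.2. These products are s.q.c., with the best possible radius

We use the form of the Gauss formula given by A. Petrunin [18, 2.1]. For an $n$-dimensional submanifold with scalar curvature $\mathrm{Sc}$ and second fundamental form $\mathrm{II}$,
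$$\operatorname*{mean}_{|u|=1}|\mathrm{II}(u,u)|^2=\frac{3|\operatorname{tr}\mathrm{II}|^2-2\,\mathrm{Sc}}{n(n+2)}.\tag{10}$$
It is a pointwise algebraic consequence of the Gauss equation, so it also holds in a Hilbert space.

*Upper bound.* Let $D$ be a $\delta$-proximally smooth manifold isometric to (3). The acceleration of a unit speed geodesic is normal to $D$, so (4) gives $|\gamma''|\le1/\delta$. Apply (10) to a totally geodesic submanifold of dimension $n$ and constant curvature $-a^2$. Since $\mathrm{Sc}=-n(n-1)a^2$, we obtain
$$\delta^{-2}\ge2(n-1)a^2/(n+2).$$
Taking each real factor, and a complex line ($n=2$) in each complex factor, gives $\delta\le\delta_*$.

*Construction.* For each factor we give a smooth isometric immersion $X$ into a separable Hilbert space such that
$$\tfrac12|X(x)-X(y)|^2=\rho(d(x,y)),\qquad\rho''\ge0,\qquad|(X\circ\gamma)''|=1/\delta(M_j)\tag{11}$$
for all unit speed geodesics $\gamma$. The maps themselves are classical, see [13], [3, Section 3.3] and [6]. By scaling, it is enough to treat one value of the curvature.

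In the real case, with $a=1$, we use the invariant measure on half-spaces, as in [19]. It is $\cosh^{n-1}t\,dt\,d\xi$, where $\xi\in S^{n-1}$ and $t\in\mathbb R$ give the direction and the signed distance of the bounding hyperplane from a point $o$. Let $\omega_x(h)$ be the harmonic measure at $x$ of the ideal boundary of the half-space $h$.

Locally uniformly in $x$, the function $\omega_x-\omega_o$ and all its $x$-derivatives are $O(e^{-(n-1)|t|})$. So $X(x)=\omega_x-\omega_o$ defines a smooth, nonconstant harmonic map into $L^2$, and $|X(x)-X(y)|$ is invariant under isometries. After multiplication by a constant, $X$ is isometric.

Harmonicity gives $\rho''+(n-1)\coth u\,\rho'=n$, whence
$$\rho'(u)=n\int_0^u\Big(\frac{\sinh(u-s)}{\sinh u}\Big)^{n-1}ds.$$
This increases with $u$. All geodesics have the same curvature and $\operatorname{tr}\mathrm{II}=0$, so (10) gives the last equality of (11).

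In the complex case, with $a=2$, take the unit ball of $\mathbb C^n$ and $X(z)=(z^{\otimes j}/\sqrt j)_{j\ge1}$. Then
$$|X(z)-X(w)|^2=\log\frac{|1-z^*w|^2}{(1-|z|^2)(1-|w|^2)}=2\log\cosh d(z,w).\tag{12}$$
So $\rho''(u)=\cosh^{-2}u=1-u^2+O(u^4)$. As $\rho''(t-s)$ is the scalar product of the tangents at $s$ and $t$, the geodesics have curvature $\sqrt2$, and (11) holds.

Let $D$ be the image of (3) by the product of these maps and of the identity of $\mathbb R^l$, for which $\rho(u)=u^2/2$. Each $\rho$ increases to infinity, so $D$ is a manifold. The geodesic symmetries preserve the distance in each factor, so $D$ is a g.o. set by Remark 3.2.

Let $\gamma$ be a unit speed geodesic of $D$, with speed $e_j$ in the $j$-th factor. By (11),
$$|\gamma''|\le1/\delta_*,\qquad\cos\theta(s,t)=\sum_je_j^2\rho_j''(e_j|t-s|)\ge0.$$
So $\theta(\cdot,t)$ is $1/\delta_*$-Lipschitz with values in $[0,\pi/2]$, and for $s<t$
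$$(\gamma(t)-\gamma(s),\gamma'(t))=\int_s^t\cos\theta(\tau,t)\,d\tau\ge\delta_*\sin\theta(s,t).$$
The integral is positive, and the same holds at the other end. By Property 2.4, $D$ is $\delta_*$-s.q.c. for its geodesic segments. This proves part 2.

### 5.3. Quaternionic hyperbolic spaces are homogeneous s.q.c. sets

By part 1, some isometries must be given up. We keep a transitive group which fixes a point at infinity, and average (12) over complex hyperbolic quotients.

*The model.* The points are the pairs $p=(v,w)\in\mathbb H^{n-1}\times\mathbb H$ with $y:=2\operatorname{Re}w-|v|^2>0$. The distance is given by $\cosh d=|h|$, where
$$h(p,p')=\frac{\bar w+w'-v^*v'}{\sqrt{yy'}}.$$
We have $\operatorname{Re}h>0$, and we define $\varphi\in[0,\pi/2)$ by $\operatorname{Re}h=|h|\cos\varphi$. Set $z=\operatorname{Im}w$ and $\beta=-\frac12\log y$. The maps
$$(y,v,z)\mapsto(y,\,v+v_0,\,z+z_0+\operatorname{Im}v_0^*v),\qquad(y,v,z)\mapsto(\lambda^2y,\lambda v,\lambda^2z),\quad\lambda>0,$$
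generate a connected transitive group $S$. It preserves $h$ and changes $\beta$ by constants.

*The embedding.* For a unit imaginary quaternion $\iota$, let $\Pi_\iota$ be the orthogonal projection of $\mathbb H$ on $\mathbb R+\mathbb R\iota\simeq\mathbb C$. Then $\Pi_\iota(v^*v')$ is a Hermitian product on $\mathbb H^{n-1}\simeq\mathbb C^{2n-2}$. So $(v,w)\mapsto(v,\Pi_\iota w)$ maps into the same model of a complex hyperbolic space, where $\cosh d=|\Pi_\iota h|$.

Compose these maps with that of (12), choosing the identifications piecewise continuously in $\iota\in S^2$. We obtain a smooth map $X_0$ into $L^2(S^2;\ell^2)$, where $S^2$ has total mass 1, such that
$$\begin{aligned}\tfrac12|X_0(p)-X_0(p')|^2&=\log|h|+\tfrac12\int_0^1\log(\cos^2\varphi+s^2\sin^2\varphi)\,ds\\&=\log\cosh d+\varphi\cot\varphi-1.\end{aligned}\tag{13}$$
With $g_t$ as in (7) and $\epsilon>0$ to be chosen, set
$$X=\big(X_0,\ \sqrt2\,\epsilon\,g_{\beta/\epsilon}\big).$$
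The distance $|X(p)-X(p')|$ is $S$-invariant.

At $(y,v,z)=(1,0,0)$ the hyperbolic metric is $d\beta^2+|dv|^2+|dz|^2$, and $\varphi=|dz|$ to first order. Since $\varphi\cot\varphi-1\sim-\varphi^2/3$, the metric induced by $X$ at this point is
$$3d\beta^2+|dv|^2+\tfrac13|dz|^2.$$
The map $(y,v,z)\mapsto(y,v/\sqrt3,z/3)$ fixes this point and normalizes $S$. It is therefore an isometry from the induced metric to three times the hyperbolic metric.

*The paths.* We use the images by $X$ of the geodesics of the original hyperbolic metric. Let $\gamma$ be one of them, with unit speed and $\gamma(0)=p$. We claim that $\varphi(t)=\varphi(p,\gamma(t))$ is the angle between $1$ and
$$\omega=1+\zeta R,\qquad R=\tanh t,$$
for some quaternion $\zeta$ with $|\zeta|\le1$.

Indeed, $h(p,p')=\langle\hat p,\hat p'\rangle$, where $\hat p=(v,w,1)/\sqrt y$ and
$$\langle(v,w,\tau),(v',w',\tau')\rangle=\bar w\tau'+\bar\tau w'-v^*v'.$$
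The point $\gamma(t)$ is the right line spanned by $\hat p\cosh t+e\sinh t$, where $\langle\hat p,e\rangle=0$ and $\langle e,e\rangle=-1$. If $\zeta/\sqrt y$ is the last coordinate of $e$, that of this vector is $\omega\cosh t/\sqrt y$. The last coordinate cannot vanish on the positive vectors $\hat p+eq$, $|q|<1$, so $|\zeta|\le1$. Making it real and positive gives $h(p,\gamma(t))=\cosh t\ \bar\omega/|\omega|$, which proves the claim.

Let $r=|\omega|$ and $t>0$. Then $\varphi'=(1-R^2)\sin\varphi/(Rr)$, and the derivative of (13) along $\gamma$ is
$$P_0(t)=R-\Big(\frac\varphi{\sin\varphi}-\cos\varphi\Big)\frac{1-R^2}{Rr}.$$
The inequality $|\omega-1|\le R$ reads $2r(1-\cos\varphi)\le R^2-(r-1)^2$. Moreover
$$r^2R^2-(1-R^2)\big(R^2-(r-1)^2\big)=(r-1+R^2)^2\ge0.$$
Together these give $2(1-\cos\varphi)(1-R^2)\le rR^2$, so that
$$P_0(t)\ge(1-\chi(\varphi))R,\qquad\chi(\varphi)=\frac{\varphi/\sin\varphi-\cos\varphi}{2(1-\cos\varphi)}.$$

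The function $\chi$ extends continuously to $[0,\pi/2]$, with $\chi(0)=2/3$. For $\varphi>0$, the inequality $\chi<1$ means $\sin\varphi\,(2-\cos\varphi)-\varphi>0$. It holds because this function vanishes at $0$ and has derivative $2\cos\varphi\,(1-\cos\varphi)$. Hence $P_0(t)\ge c_0\tanh t$ for an absolute constant $c_0>0$.

Let $B(t)=\beta(\gamma(t))-\beta(p)$. The second component of $X$ adds to $P_0$ the term $2BB'e^{-B^2/2\epsilon^2}$. Since $d\beta$ is $S$-invariant, $|B'|$ and $|B''|$ are bounded by a constant $C$ independent of $\gamma$. If $BB'<0$ at $t$, then $B'$ vanishes in $(0,t)$, so $|B'(t)|\le C\min\{t,1\}$. The added term is thus at least $-2\epsilon C\min\{t,1\}$.

Fix $\epsilon$ small. Then there is $c_1>0$ such that every curve $\sigma=X\circ\gamma$ satisfies
$$(\sigma(t)-\sigma(s),\sigma'(t))\ge c_1\min\{t-s,1\}\qquad\forall s<t.\tag{14}$$
Reversing $\gamma$ gives the same bound with $\sigma'(s)$.

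Integrating (14) shows that $X$ is injective and that the preimage of a bounded set is bounded. So its image $D$ is a manifold, homogeneous under $S$. By homogeneity and compactness of the unit tangent sphere, $|\sigma'|$, $1/|\sigma'|$ and $|\sigma''|$ are uniformly bounded. Hence $\theta(s,t)\le C'(t-s)$, with $C'$ independent of $\gamma$.

After reparameterization by arc length, (14) and Property 2.4 show that $D$ is $\delta$-s.q.c. for some $\delta>0$. The set $D/\sqrt3$ is isometric to the quaternionic hyperbolic space, and the proof of Theorem 1.2 is complete. □
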